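# HYBRID STEEPEST-DESCENT METHOD WITH LONG MEMORY AND THE EXACT ERROR TOLERANCE OF MANN SCHEMES WITH RATE $O(1/n)$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ be a Banach space and $T:X\to X$ a nonexpansive mapping with a fixed point, whose values are computed with errors $e_n$. We consider Mann schemes, in which each point $x_n$ where $T$ is evaluated is a convex combination of $x_0$ and the values computed earlier. For nonincreasing error bounds $\varepsilon_n$, we show that such a scheme can guarantee $\|x_n-Tx_n\|=O(1/n)$ in all Banach spaces if and only if $\varepsilon_n=O(1/(n\log^2n))$. For $w_k$ nonincreasing and $kw_k$ nondecreasing, we show that a scheme with prescribed coefficients can have this rate while an error made $k$ steps earlier has weight $O(w_k)$ if and only if $\sum 1/(k^2w_k)<\infty$. Both thresholds are attained by hybrid steepest-descent methods with heavy-tailed averaging. With errors $O(1/(n\log^2 n))$, the first of these methods also converges strongly to the solution of the associated variational inequality, provided $X$ is uniformly smooth, or reflexive with a weakly sequentially continuous duality mapping.

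MSC(2020): Primary: 47H09; Secondary: 47J20, 47J26, 65J15.

Keywords: Hybrid steepest-descent method, nonexpansive mapping, inexact iteration, asymptotic regularity, coupling.

## 1. Introduction

Let $X$ be a real Banach space, $T:X\to X$ a nonexpansive mapping with $C=Fix(T)\neq\emptyset$, and $F:X\to X$. If $X$ is smooth, with normalized duality mapping $J$, the variational inequality $VI^*(F,C)$ asks for $x^*\in C$ such that
$$\langle Fx^*,J(x-x^*)\rangle\ge0,\qquad \forall x\in C.$$
We assume throughout that, for some $\tau\in(0,1]$,
$$\|(I-tF)x-(I-tF)y\|\le(1-\tau t)\|x-y\|,\qquad x,y\in X,\ t\in[0,1].\tag{1.1}$$
This holds in every space for $Fx=x-x_0$. It holds in smooth spaces when $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$; see [7].

The hybrid steepest-descent method of Yamada [20] solves such problems in Hilbert spaces without projecting onto $C$. Saeidi and Haydari [18] studied the inexact version
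$$\begin{cases}z_n=\alpha_nTx_n+(1-\alpha_n)y_n,\\ x_{n+1}=(1-\beta_n)x_n+\beta_n(z_n-\lambda_nFz_n),\end{cases}\tag{1.2}$$
where $\{y_n\}$ is bounded (sequential errors) or $y_n=S_nx_n$ for mappings $S_n$ admitting a center (functional errors). In reflexive spaces with weakly sequentially continuous $J$, and for $F$ as in [7], they obtained strong convergence under the conditions

$(C1)$ $\lambda_n\to0$;

$(C2)$ $\sum\lambda_n=\infty$;

$(C3)$ $(1-\alpha_n)/\lambda_n\to0$;

$(C4)$ $0<\liminf\beta_n\le\limsup\beta_n<1$.

Their theorem identifies errors that do not destroy convergence. Our question is which errors can be allowed without slowing the method down.

Following [15], we call a *Mann scheme* an iteration
$$x_n=\sum_{m=-1}^{n-1}\pi_{nm}z_m,\qquad z_{-1}=x_0,\quad z_m=Tx_m+e_m\ \ (m\ge0),\tag{1.3}$$
with $\pi_{nm}\ge0$ and $\sum_m\pi_{nm}=1$. The Krasnosel'skii–Mann and Halpern iterations are of this form, and so is (1.2) for $Fx=x-x_0$. Speed is measured by the residual $\|x_n-Tx_n\|$. Without errors, the rate $O(1/n)$ was obtained by Sabach and Shtern [17], and Contreras and Cominetti [8] proved that it is optimal among Mann schemes.

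With errors, three kinds of estimates are known in general normed spaces.

- For the Krasnosel'skii–Mann iteration with constant step, Bravo, Cominetti and Pavez-Signé [5] showed that an error made $k$ steps earlier has weight $O(k^{-1/2})$. The rate, however, is only $O(n^{-1/2})$.
- For Halpern's iteration, the estimate of Bravo and Contreras [6] contains the term $n^{-1}\sum_{m\le n}m\|e_m\|$; see also [9]. This term is $O(1/n)$ only when $\sum m\|e_m\|<\infty$.
- The result closest to ours is due to Lee [13]. For the dual Halpern iteration, which originates in [21], he bounded the residual of $x_N$ by a multiple of $1/N+\sum_{m<N}\|e_m\|/(N-m)$. Here the coefficients depend on a horizon $N$ fixed in advance, and the estimate concerns the last point.

Yoon and Loizou [22] discuss the same contrast between Halpern's iteration and its dual in the Euclidean setting.

In this paper we determine how much of this robustness a single infinite sequence can have at all of its points. We prove the following two statements.

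**(A)** *Let $\{\varepsilon_n\}$ be positive and nonincreasing. There is a Mann scheme for which $\|x_n-Tx_n\|=O(1/n)$, for all $X$, $T$, $x_0$ and all errors with $\|e_n\|\le\varepsilon_n$, if and only if*
$$\varepsilon_n=O\Big(\frac1{n\log^2n}\Big).$$

**(B)** *Let $\{w_k\}_{k\ge1}$ be positive and nonincreasing, with $\{kw_k\}$ nondecreasing. There are a Mann scheme with prescribed coefficients and a constant $K$ such that*
$$\|x_n-Tx_n\|\le K\Big(\frac{\|x_0-p\|}{n}+\sum_{m=0}^{n-1}w_{n-m}\|e_m\|\Big),\qquad n\ge1,\tag{1.4}$$
*for all $X$, $T$, $x_0$, $p\in C$ and all errors, if and only if*
$$\sum_{k=1}^\infty\frac1{k^2w_k}<\infty.\tag{1.5}$$

By (A), the admissible errors grow from about $n^{-2}$ to $n^{-1}\log^{-2}n$. By (B), weights of order $(\log k)^\beta/k$ are attainable for every $\beta>1$, while the fixed-horizon weight $1/k$, and even $(\log k)/k$, are not.

Both thresholds are attained by a method of the form
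$$\begin{cases}z_n=Tx_n+e_n,\\ v_n=z_n-\lambda_nFz_n,\qquad \lambda_n=\dfrac{c}{n+c},\\ x_n=\sum_{l=1}^\infty a^{(n)}_lv_{n-l},\end{cases}\tag{1.6}$$
where $v_m=x_0$ for $m<0$ and each $a^{(n)}$ is a probability sequence. The geometric weights $a_l=\beta(1-\beta)^{l-1}$ give (1.2) with $\beta_n=\beta$. We replace them by weights that decay roughly like $l^{-2}$. The method still evaluates $T$ and $F$ once per step, but it stores its past values.

Bounding distances between Mann iterates by coupling their coefficients is the approach of [3, 4]. The coupling used here is a discrete form of the refined basic coupling of Luo and Wang [14], and the concave comparison functions are in the spirit of [12, 14]. For linear operators, the smoothing effect of heavy-tailed averages is known from Dungey's work [10]. Our lower bounds can be viewed as a time-varying analogue of Bode's integral relations [2]. Their proof rests on a functional error admitting a center.

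## 2. Preliminaries

We say that $X$ has *property (S)* if it is uniformly smooth, or if it is reflexive and $J$ is single-valued and weakly sequentially continuous. This property is needed only for strong convergence.

**Lemma 2.1.** ([16, 19]) *Let $X$ have property (S) and let $u\in X$. The solution of $u_t=tu+(1-t)Tu_t$ converges strongly, as $t\downarrow0$, to a point $Qu\in C$. The mapping $Q$ is nonexpansive, and $\langle u-Qu,J(x-Qu)\rangle\le0$ for all $x\in C$.*

The following consequence is standard.

**Lemma 2.2.** *Let $X$ have property (S). Then $VI^*(F,C)$ has a unique solution $x^*$. If $\{v_n\}$ is bounded and $\|v_n-Tv_n\|\to0$, then $\limsup_n\langle-Fx^*,J(v_n-x^*)\rangle\le0$.*

*Proof.* The fixed point $x^*$ of the contraction $Q(I-F)$ is a solution. It is the only one, because (1.1) gives $\langle Fx-Fy,J(x-y)\rangle\ge\tau\|x-y\|^2$.

If $J$ is weakly sequentially continuous, then $X$ satisfies Opial's condition [11]. Hence the weak cluster points of $\{v_n\}$ lie in $C$, and the last assertion follows. If $X$ is uniformly smooth, take $u=x^*-Fx^*$. Pairing $u_t-v_n=t(u-v_n)+(1-t)(Tu_t-v_n)$ with $J(u_t-v_n)$ gives
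$$t\langle u-u_t,J(v_n-u_t)\rangle\le\|v_n-Tv_n\|\,\|u_t-v_n\|.$$
Let $n\to\infty$ and then $t\to0$, using the uniform continuity of $J$ on bounded sets. □

A *memory* is a probability sequence $\{a_l\}_{l\ge1}$ such that $\{l^2a_l\}$ is nonincreasing. We write
$$\bar a_d=\sum_{l>d}a_l,\qquad \mu_k=\sum_{l\le k}la_l.$$

**Lemma 2.3.** *Let $a$ be a memory and $d\ge1$ an integer. There are random variables $\xi_1,\xi_2$, each with law $a$, with the following properties.*

*1) The variable $d'=d+\xi_1-\xi_2$ takes each of the values $0$ and $2d$ with probability $\bar a_d/2$, and otherwise equals $d$.*

*2) If $k\ge2d$, then $\bar a_d\ge k^2a_k/(4d)$.*

*3) For $k\ge1$ put $k'=k-\xi_2$. Let $\rho=1/k'-1/k$ if $k'\ge1$, and $\rho=0$ otherwise. Then $\mathbb E\rho\le2\mu_k/k^2$.*

*Proof.* For each $l\ge1$, put mass $a_{l+d}/2$ on each of the points $(l,l+d)$ and $(l+d,l)$. Both marginals at $l$ equal $\frac12a_{l+d}+\frac12a_l1_{\{l>d\}}$, which is at most $a_l$. Placing the remaining mass on the diagonal gives 1).

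For 2), note that $\bar a_d\ge da_{2d}=(2d)^2a_{2d}/(4d)$.

Finally,
$$\mathbb E\rho=\frac1{k^2}\sum_{l=1}^{k-1}\Big(la_l+\frac{l^2a_l}{k-l}\Big).$$
Since $\{l^2a_l\}$ is nonincreasing, the rearrangement inequality gives $\sum_{l<k}l^2a_l/(k-l)\le\sum_{l<k}l^2a_l/l\le\mu_k$. This proves 3). □

Given integers $i<j$, we apply the lemma with $d=j-i$ and write $i'=i-\xi_1$, $j'=j-\xi_2$. Then $j'-i'=d'$ and
$$\Big\|\sum_la_lv_{j-l}-\sum_la_lv_{i-l}\Big\|\le\mathbb E\|v_{j'}-v_{i'}\|.\tag{2.1}$$
For the sequence in (1.6), the difference $v_{j'}-v_{i'}$ vanishes if $d'=0$ or $j'<0$.

From now on we fix $p\in C$ and put $R=\max\{\|x_0-p\|,\|Fp\|/\tau\}$.

**Lemma 2.4.** *Let $\{x_n\}$ be generated by (1.6) with $c\tau\ge3$. Then*
$$\|x_n-p\|\le R+\sum_{m<n}\|e_m\|.\tag{2.2}$$
*If $R+\sum_m\|e_m\|\le\Lambda<\infty$, the following also hold.*

*1) $\|v_j-v_i\|\le2\Lambda$ for all $i,j$, and $\|v_n-z_n\|\le3c\Lambda/(n+1)$ for $n\ge0$.*

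*2) Let $0\le i<j$, $d=j-i$, $k=j+1>c$ and $\Theta\ge2c\Lambda d/k$. If*
$$\|z_j-z_i\|\le\Theta+\frac{c^2\tau\Lambda d}{2k^2},$$
*then $\|v_j-v_i\|\le\Theta$.*

*Proof.* We have $\|z_n-p\|\le\|x_n-p\|+\|e_n\|$ and $\|v_n-p\|\le(1-\tau\lambda_n)\|z_n-p\|+\tau\lambda_nR$. By induction, $z_n$ and $v_n$ lie within $R+\sum_{m\le n}\|e_m\|$ of $p$, and (2.2) holds. As $F$ is $2$-Lipschitzian, $\|Fz_n\|\le3\Lambda$. This gives 1).

For 2), observe that $\lambda_i-\lambda_j\le\lambda_id/k$ and $\lambda_i\ge c/(2k)$. Therefore
$$\begin{aligned}\|v_j-v_i\|&\le(1-\tau\lambda_i)\|z_j-z_i\|+(\lambda_i-\lambda_j)\|Fz_j\|\\&\le\Theta+\frac{\Lambda d}{k}\Big(-2c\tau\lambda_i+\frac{c^2\tau}{2k}+3\lambda_i\Big)\le\Theta.\qquad\square\end{aligned}$$

## 3. Long-memory methods with sequential errors

**Theorem 3.1.** *Let $X$ be a Banach space, $T:X\to X$ a nonexpansive mapping with $C\ne\emptyset$, and let $F$ satisfy (1.1). Put $\ell_n=\log(n+8)$. Let $c\ge96/\tau$ and let $\{x_n\}$ be generated by (1.6) with*
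$$x_n=v_{n-1}+\frac1{\ell_n}\sum_{l=2}^\infty\frac{v_{n-l}-v_{n-1}}{l^2}.\tag{3.1}$$
*If $\|e_n\|\le\eta/((n+1)\ell_n^2)$ for all $n\ge0$, then*
$$\|x_n-Tx_n\|\le\frac{14c\,(R+2\eta)}{n+1},\qquad n\ge0.$$

*Proof.* Here $a_l^{(n)}=1/(l^2\ell_n)$ for $l\ge2$. Since $\ell_n\ge2$, we have $a_1^{(n)}>1/2\ge1/\ell_n$. Thus $a^{(n)}$ is a memory, and it satisfies $\mu_{n+1}\le1+\log(n+1)/\ell_n\le2$. Also $\sum_n1/((n+1)\ell_n^2)\le2$, so Lemma 2.4 applies with $\Lambda=R+2\eta$.

Define $\psi_j(0)=0$ and
$$\psi_j(d)=d\big(2-\min\{1,(\log d)/\ell_j\}\big),\qquad d\ge1.$$
Then $d\le\psi_j(d)\le2d$, and $\psi_j(d)$ is nondecreasing in $j$. We prove by induction on $j\ge0$ that, for all $i<j$,
$$\|v_j-v_i\|\le2c\Lambda\frac{\psi_j(d)}{k},\qquad d=j-i,\quad k=j+1.\tag{3.2}$$
If $cd\ge k$, this follows from $\|v_j-v_i\|\le2\Lambda$. So assume that $cd<k$. Then $k>c$, $2d\le k$ and $i\ge k/2$. Put $\hat x_i=\sum_la_l^{(j)}v_{i-l}$.

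Step 1. *We estimate $\|x_j-\hat x_i\|$.*

Apply Lemma 2.3 to $a^{(j)}$. Since $\bar a_d\ge1/(4d\ell_j)$ and $\log(2d)\le\ell_j$,
$$\mathbb E\psi_j(d')=\psi_j(d)-\bar a_d\frac{d\log2}{\ell_j}\le\psi_j(d)-\frac1{6\ell_j^2}.$$
Now use (2.1), the induction hypothesis, and the bounds $\psi_j(d')\le4d$ and $\mathbb E\rho\le4/k^2$. We obtain
$$\|x_j-\hat x_i\|\le2c\Lambda\,\mathbb E\Big[\psi_j(d')\Big(\frac1k+\rho\Big)\Big]\le2c\Lambda\frac{\psi_j(d)}k-\frac{c\Lambda}{3k\ell_j^2}+\frac{32c\Lambda d}{k^2}.$$

Step 2. *$\|\hat x_i-x_i\|\le16c\Lambda d/k^2$.*

The induction hypothesis and Lemma 2.4 give $\|v_{i-l}-v_{i-1}\|\le4c\Lambda\min\{l/i,1\}$. Moreover,
$$\sum_{l\ge2}\frac{\min\{l/i,1\}}{l^2}\le\frac{1+\log i}{i}\le\frac{2\ell_i}i,\qquad\frac1{\ell_i}-\frac1{\ell_j}\le\frac d{2i\ell_i}.$$
By (3.1), $\|\hat x_i-x_i\|\le4c\Lambda d/i^2\le16c\Lambda d/k^2$.

Step 3. *Inequality (3.2) holds.*

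Since $i\ge k/2$, we have $\ell_i\ge\ell_j/2$, and so
$$\|e_i\|+\|e_j\|\le\frac{9\eta}{k\ell_j^2}\le\frac{c\Lambda}{3k\ell_j^2}.$$
The negative term in Step 1 therefore absorbs both errors:
$$\|z_j-z_i\|\le\|x_j-x_i\|+\|e_i\|+\|e_j\|\le2c\Lambda\frac{\psi_j(d)}k+\frac{48c\Lambda d}{k^2}.$$
As $c\tau\ge96$, part 2) of Lemma 2.4 completes the induction.

Step 4. *We estimate the residual.*

Let $k=n+1$. By (3.2) and Lemma 2.4,
$$\|x_n-v_n\|\le4c\Lambda\sum_la_l^{(n)}\min\{l/k,1\}\le4c\Lambda\Big(\frac2k+\frac1{k\ell_n}\Big)\le\frac{10c\Lambda}k.$$
It remains to add $\|v_n-z_n\|\le3c\Lambda/k$ and $\|z_n-Tx_n\|\le\Lambda/k$. □

We turn to arbitrary errors. Consider a positive sequence $\{w_k\}$ satisfying the following conditions:

$(W1)$ $\{w_k\}$ is nonincreasing;

$(W2)$ $\{kw_k\}$ is nondecreasing;

$(W3)$ $\sum_k1/(k^2w_k)<\infty$.

After multiplying $w$ by a constant, we may assume that
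$$a_k=\frac1{k^3w_k}\tag{3.3}$$
is a probability sequence. It is then a memory with mean $\mu=\sum_k1/(k^2w_k)\ge1$, and $kw_k\ge w_1\ge1$.

Let $H(t)=2t-t^2$ on $[0,1]$ and $H(t)=1$ for $t\ge1$. For integers $d\ge0$ and $k$, put
$$\Omega(d,k)=H(64\mu dw_k)\ \text{ if }k\ge1,\qquad\Omega(d,k)=0\ \text{ if }k\le0.$$
Note that $\Omega(d,k)=1$ when $2d\ge k\ge1$, and that $\Omega(d,k)\le128\mu dw_k$ for $k\ge1$.

**Lemma 3.2.** *In the notation of Lemma 2.3 for the memory (3.3), we have $\mathbb E\,\Omega(d',k')\le\Omega(d,k)$ for all $d,k\ge1$.*

*Proof.* Put $t=64\mu dw_k$. We may assume that $t<1$. Then $2d\le k$, and hence
$$\bar a_d\ge\frac1{4dkw_k}=\frac{16\mu}{kt}.$$
If $k'\ge1$, then $(W2)$ gives $w_{k'}\le w_k+kw_k\rho$. The function $H$ is nondecreasing and $2$-Lipschitzian, and $H(t)-\frac12H(2t)\ge t^2/2$ on $[0,1]$. Since $d'\le2d$,
$$\mathbb E\,\Omega(d',k')\le\mathbb EH(td'/d)+4tk\,\mathbb E\rho\le H(t)-\frac{16\mu}{kt}\cdot\frac{t^2}2+\frac{8\mu t}k=H(t).\qquad\square$$

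**Theorem 3.3.** *Let $X$, $T$ and $F$ be as in Theorem 3.1, and let $w$ satisfy $(W1)$–$(W3)$, normalized as above. Let $c\ge16\mu/\tau$ and let $\{x_n\}$ be generated by (1.6) with the weights (3.3) for every $n$. Then, for arbitrary errors,*
$$\|x_n-Tx_n\|\le21c\mu\Big(\frac R{n+1}+\sum_{m=0}^{n-1}w_{n-m}\|e_m\|\Big),\qquad n\ge0.$$

*Proof.* Fix $n$. Setting $e_m=0$ for $m\ge n$ does not change $x_n$. We do so and put $\Lambda=R+\sum_m\|e_m\|$. For $i\le j$ define
$$W_m(i,j)=\begin{cases}0,&j<m,\\1,&i<m\le j,\\2\Omega(j-i,j-m+1),&m\le i.\end{cases}$$
In all three cases,
$$W_m(i,j)\le2\Omega(j-i,j-m+1).\tag{3.4}$$

Step 1. *For $i<j$,*
$$1_{\{m=i\}}+1_{\{m=j\}}+\mathbb EW_m(i',j')\le W_m(i,j).$$

Recall that $i'<i$ and $j'<j$. If $m\ge j$, then $W_m(i',j')=0$. If $i\le m<j$, then $W_m(i',j')\le1$, while $W_m(i,j)$ equals $1$ for $m>i$ and $2$ for $m=i$. If $m<i$, use (3.4) and Lemma 3.2 with $k=j-m+1$.

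Step 2. *For $i<j$ and $j\ge0$,*
$$\|v_j-v_i\|\le\frac{2c\Lambda d}k+\sum_m\|e_m\|W_m(i,j),\qquad d=j-i,\quad k=j+1.$$

We use induction on $j$ and denote the right side by $\Theta$. The case $cd\ge k$ is again immediate. Otherwise $i\ge0$ and $k>c$. By (2.1), the induction hypothesis and Step 1,
$$\|z_j-z_i\|\le2c\Lambda\,\mathbb E\Big[d'\Big(\frac1k+\rho\Big)\Big]+\sum_m\|e_m\|W_m(i,j)\le\Theta+\frac{8c\mu\Lambda d}{k^2}.$$
Since $c\tau\ge16\mu$, Lemma 2.4 gives $\|v_j-v_i\|\le\Theta$.

Step 3. *We estimate the residual.*

We have $z_n=Tx_n$. Step 2, (3.4) and $(W1)$ yield
$$\begin{aligned}\|x_n-Tx_n\|&\le\sum_da_d\|v_n-v_{n-d}\|+\frac{3c\Lambda}{n+1}\\&\le\frac{5c\mu\Lambda}{n+1}+256\mu^2\sum_{m<n}w_{n-m}\|e_m\|.\end{aligned}$$
The result follows because $1/(n+1)\le w_{n-m}$ and $256\mu^2\le16c\mu$. □

For the Krasnosel'skii–Mann iteration, the order $n^{-1/2}$ cannot be improved [4]. Long memory gives almost $1/n$, even with constant coefficients and no descent step.

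**Corollary 3.4.** *Let $X$, $T$ and $w$ be as in Theorem 3.3, and let*
$$x_n=\sum_{l=1}^na_lTx_{n-l}+\bar a_nx_0.$$
*Then $\|x_n-Tx_n\|\le256\mu^2\|x_0-p\|\,w_{n+1}$. In particular, for each $\beta>1$, the choice of $w_k$ proportional to $(\beta+\log k)^\beta/k$ gives the rate $O((\log n)^\beta/n)$.*

*Proof.* Put $v_m=Tx_m$ for $m\ge0$ and $v_m=x_0$ for $m<0$. All these points lie within $\|x_0-p\|$ of $p$. We claim that
$$\|v_j-v_i\|\le2\|x_0-p\|\,\Omega(j-i,j+1),\qquad i<j.$$
This is clear for $i<0$. For $i\ge0$ it follows by induction on $j$ from (2.1) and Lemma 3.2. Now apply it to $x_n-Tx_n=\sum_da_d(v_{n-d}-v_n)$. □

**Theorem 3.5.** *Let $X$ have property (S). Assume either the hypotheses of Theorem 3.1, or those of Theorem 3.3 together with $w_k\log k\to0$ and $\|e_n\|/\lambda_n\to0$. Then $\{x_n\}$ converges strongly to the solution $x^*$ of $VI^*(F,C)$.*

*Proof.* In both cases $\|e_n\|=o(\lambda_n)$. The inequality
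$$\|v_n-p\|\le(1-\tau\lambda_n)\|x_n-p\|+\lambda_n\|Fp\|+\|e_n\|$$
shows that $\{x_n\}$, $\{z_n\}$ and $\{v_n\}$ are bounded. Also $\|x_n-Tx_n\|\to0$. In the second case this follows from Theorem 3.3 and
$$\sum_{m<n}\frac{w_{n-m}}{m+1}\le w_{\lceil n/2\rceil}(1+\log n)+\frac2n\sum_{k\le n}w_k\to0.$$
Hence $\|v_n-x_n\|\to0$, and Lemma 2.2 applies to $\{v_n\}$.

Put $s_n=\|v_n-x^*\|^2$. From $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ we get
$$s_n\le(1-\tau\lambda_n)\big(\|x_n-x^*\|+\|e_n\|\big)^2+2\lambda_n\langle-Fx^*,J(v_n-x^*)\rangle.$$
In both cases $n^2a_n^{(n)}\to0$, so $\sum_{l>n}a_l^{(n)}\le na_n^{(n)}=o(\lambda_n)$. Let $\epsilon>0$. By convexity of $\|\cdot\|^2$, there is $n_0>c$ such that
$$s_n\le(1-\tau\lambda_n)\sum_{l=1}^na_l^{(n)}s_{n-l}+\tau\lambda_n\epsilon,\qquad n\ge n_0.$$
For such $n$ and $k=n+1$, we have $\tau\lambda_n\ge c\tau/(2k)\ge2\mu_k/k$. Part 3) of Lemma 2.3 therefore gives
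$$(1-\tau\lambda_n)\sum_{l=1}^n\frac{a_l^{(n)}}{k-l}\le\frac1k.$$
Choose $M$ so that $s_n\le\epsilon+M/(n+1)$ for $0\le n<n_0$. By induction this holds for all $n\ge0$. Thus $s_n\to0$, and $x_n\to x^*$. □

## 4. Long-memory methods with functional errors

**Theorem 4.1.** *Let $X$, $T$, $F$ and $c$ be as in Theorem 3.1. Let $\{x_n\}$ be generated by (1.6) and (3.1), with*
$$z_n=\alpha_nTx_n+(1-\alpha_n)y_n,\qquad\alpha_n\in[0,1].$$
*Suppose that the following conditions hold:*

$(E1)$ $1-\alpha_n=O(1/(n\log^2n))$;

$(E2)$ $\|y_n-p\|\le L(1+\|x_n-p\|)$ *for some constant $L$ and all $n$.*

*Then $\|x_n-Tx_n\|=O(1/n)$. If $X$ has property (S), then $\{x_n\}$ also converges strongly to the solution of $VI^*(F,C)$.*

*Proof.* Put $t_n=1+\|x_n-p\|$. The error $e_n=(1-\alpha_n)(y_n-Tx_n)$ satisfies $\|e_n\|\le(L+1)(1-\alpha_n)t_n$. By (2.2),
$$t_n\le1+R+(L+1)\sum_{m<n}(1-\alpha_m)t_m.$$
Since $\sum(1-\alpha_m)<\infty$, the discrete Gronwall inequality shows that $\{t_n\}$ is bounded. Hence $\|e_n\|=O(1/(n\log^2n))$, and Theorems 3.1 and 3.5 apply. □

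**Remark 4.2.** Condition $(E2)$ covers the three kinds of errors in [18]: bounded sequences, values $y_n=S_nx_n$ with $\|S_nx-p\|\le L\|x-p\|$, and points $y_n\in\overline{co}\{T^ix_n:i\ge0\}$.

## 5. Necessity of the conditions on the errors

In this section the coefficients in (1.3) may be arbitrary real numbers with $\sum_m\pi_{nm}=1$. If $T$ is linear, then
$$x_n=P_n(T)x_0+\sum_{m=0}^{n-1}G_{nm}(T)e_m,\tag{5.1}$$
where the polynomials are defined by
$$P_n(\zeta)=\pi_{n,-1}+\zeta\sum_{l=0}^{n-1}\pi_{nl}P_l(\zeta),\qquad G_{nm}(\zeta)=\pi_{nm}+\zeta\sum_{l=m+1}^{n-1}\pi_{nl}G_{lm}(\zeta).$$
Clearly $\deg P_n\le n$ and $P_n(1)=1$.

We call the scheme *stable* if there is $K\ge1$ such that $|P_n|\le K$ and $|G_{nm}|\le K$ on the unit circle, for all $n,m$. Equivalently, $|x_n|\le K(|x_0|+\sum_{m<n}|e_m|)$ whenever $T$ is a rotation of the plane about the origin. Every Mann scheme is stable with $K=1$.

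For $0\le m<n$ and $t>0$, put
$$h_{nm}=\max_{|\zeta|=1}|(1-\zeta)G_{nm}(\zeta)|,\qquad\nu_n(t)=\#\{m:h_{nm}>t\}.$$

**Lemma 5.1.** *Let the scheme be stable. If $|\zeta|=1$, $\zeta\ne1$, $s\ge0$ and $0<\delta\le1$, then*
$$|P_N((1+s)\zeta)|\le\frac{K^2}\delta\exp\Big(s\sum_{n=0}^{N-1}\big[\delta+K^2\min\{1,s\,\nu_n(\delta|1-\zeta|)\}\big]\Big).$$

*Proof.* Regard multiplication by $(1+s)\zeta$ as the rotation $x\mapsto\zeta x$ with the functional error $x\mapsto s\zeta x$, whose center is $0$. For $r_n=|P_n((1+s)\zeta)|$, formula (5.1) gives
$$r_n\le K+s\sum_{m<n}|G_{nm}(\zeta)|r_m.$$
The sequence $Y_n=K/\delta+s\sum_{m<n}r_m$ is nondecreasing, and $r_n\le KY_n$.

At most $\nu=\nu_n(\delta|1-\zeta|)$ indices $m$ satisfy $|G_{nm}(\zeta)|>\delta$. Estimating these terms separately gives $r_n\le(\delta+K^2s\nu)Y_n$. Combining the two bounds on $r_n$, we find
$$Y_{n+1}=Y_n+sr_n\le\big(1+s[\delta+K^2\min\{1,s\nu\}]\big)Y_n.$$
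Iterate this inequality and use $r_N\le KY_N$. □

To a finite family of positive numbers $q_k,b_k$ with $\sum q_k\le1$, we associate
$$A=\sum_k\frac{q_k}{b_k},\qquad u(y)=\sum_k\frac{q_ky^2}{y^2+b_k^2},$$
and
$$I_N(\delta)=\frac1N\sum_{n=0}^{N-1}\int_0^1u(y)\min\{1,u(y)\nu_n(\delta y)\}\frac{dy}{y^2}.$$
Note that $0\le u\le1$ and $\int_0^\infty u(y)y^{-2}dy=\pi A/2$. Also, $I_N(\delta)$ is nonincreasing in $\delta$.

**Lemma 5.2.** *Let the scheme be stable, and suppose that*
$$|(1-\zeta)P_n(\zeta)|\le K/n,\qquad|\zeta|=1,\ n\ge1.\tag{5.2}$$
*Then there are $\delta\in(0,1]$ and $N_0$ such that $I_N(\delta)>6\delta A$ for every $N\ge N_0$ and every family as above with $A\ge1/\delta$ and $\min b_k\ge N^{-1/2}$.*

*Proof.* Suppose not. Then for each integer $r\ge1$ there are $N=N_r\ge r$ and a family such that
$$A\ge r,\qquad\min b_k\ge N^{-1/2},\qquad I_N(1/r)\le6A/r.$$

Step 1. *A nonconstant entire function.*

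By the maximum principle, $|P_N(\zeta)|\le K\max\{1,|\zeta|^N\}$ on $\mathbb C$. Along a subsequence of the $N_r$, the functions $P_N(e^{\omega/N})$ therefore converge locally uniformly to an entire function $f$ with
$$|f(\omega)|\le K\max\{1,e^{\operatorname{Re}\omega}\}.\tag{5.3}$$
We have $f(0)=1$, and (5.2) gives $|yf(iy)|\le K$ for real $y$. Thus $f$ is not constant.

Step 2. *An estimate in the right half-plane.*

Fix $\delta\in(0,1]$ and take $r\ge1/\delta$. Then $\delta A\ge1$ and $I_N(\delta)\le6\delta A$. Define
$$E(\sigma)=\sum_k\frac{q_k\sigma}{\sigma+b_k},\qquad Z(\sigma)=\frac{1+\sigma}{1-\sigma}e^{E(\sigma)},\qquad\Phi(\sigma)=\Big(\frac{1-\sigma}{1+\sigma}\Big)^NP_N(Z(\sigma)).$$
Since $\deg P_N\le N$, the singularity of $\Phi$ at $1$ is removable. Since $|E|\le1$ for $\operatorname{Re}\sigma\ge0$, the function $\Phi$ is bounded and analytic on the closed right half-plane.

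For $y>0$ we have $Z(iy)=e^{u(y)}e^{i\vartheta}$, where
$$\vartheta=2\arctan y+\sum_k\frac{q_kb_ky}{y^2+b_k^2}.$$
The last sum lies in $[0,1/2]$. Hence $e^{i\vartheta}\ne1$, and for $y\le1$,
$$|1-e^{i\vartheta}|\ge\frac{2y}{\sqrt{1+y^2}}\ge y.$$
Apply Lemma 5.1 with $s=e^{u(y)}-1\le2u(y)$. As the coefficients are real, we get $\log|\Phi(\pm iy)|\le\log(K^2/\delta)+V(y)$, where
$$V(y)=2\delta Nu(y)+4K^2u(y)\sum_{n<N}\chi_n(y).$$
Here $\chi_n(y)=\min\{1,u(y)\nu_n(\delta y)\}$ for $y\le1$, and $\chi_n(y)=1$ for $y>1$. It follows that
$$\int_0^\infty\frac{V(y)}{y^2}dy\le N\big(\pi\delta A+4K^2(I_N(\delta)+1)\big)\le32K^2\delta AN.$$

For $\operatorname{Re}\sigma>0$ we have $|\sigma-iy|\ge|y|\operatorname{Re}\sigma/|\sigma|$. The Poisson kernel at $\sigma$ is thus at most $|\sigma|^2/(\pi y^2\operatorname{Re}\sigma)$. Poisson's inequality for $\log|\Phi|$ now gives
$$\log|\Phi(\sigma)|\le\log\frac{K^2}\delta+21K^2\delta AN\frac{|\sigma|^2}{\operatorname{Re}\sigma}.\tag{5.4}$$

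Step 3. *The function $f$ is constant.*

Fix $\omega$ with $\operatorname{Re}\omega>0$ and take $\sigma=\omega/((A+2)N)$. As $r\to\infty$, we have $N\sigma\to0$, $AN\sigma\to\omega$ and $|\sigma|/\min b_k\to0$. Therefore
$$N\log\frac{1+\sigma}{1-\sigma}\to0,\qquad NE(\sigma)\to\omega,$$
and $\Phi(\sigma)\to f(\omega)$ along the chosen subsequence. By (5.4),
$$|f(\omega)|\le\frac{K^2}\delta\exp\Big(21K^2\delta\frac{|\omega|^2}{\operatorname{Re}\omega}\Big)$$
for every $\delta\in(0,1]$.

For $\operatorname{Re}\omega\ge1$, choose $\delta=|\omega|^{-2}$. Together with (5.3), this shows that $|f(\omega)|=O(1+|\omega|^2)$ on $\mathbb C$. So $f$ is a polynomial. Being bounded on the left half-plane, it is constant, contrary to Step 1. □

**Theorem 5.3.** *Let $X=\ell_1$, with unit vector basis indexed as $\{\mathbf u_{m,j}:m\ge-1,\ j\ge0\}$, and let $T$ be the linear isometry $T\mathbf u_{m,j}=\mathbf u_{m,j+1}$. Let $\{\varepsilon_n\}$ be positive and nonincreasing, and put*
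$$x_0=\mathbf u_{-1,0},\qquad e_m=\varepsilon_m\mathbf u_{m,0}.$$
*If some stable scheme gives $\|x_n-Tx_n\|=O(1/n)$ for these data, then $\varepsilon_n=O(1/(n\log^2n))$.*

*Proof.* Enlarge $K$ so that $\|x_n-Tx_n\|\le K/n$ for $n\ge1$. After applying $I-T$, the terms in (5.1) have disjoint supports. The sum of the moduli of the coefficients of a polynomial dominates its maximum on the unit circle. Hence
$$\max_{|\zeta|=1}|(1-\zeta)P_n(\zeta)|+\sum_{m<n}\varepsilon_mh_{nm}\le\frac Kn.$$
In particular (5.2) holds, and
$$\int_0^\infty\nu_n(t)\,dt=\sum_mh_{nm}\le\frac K{n\varepsilon_N},\qquad1\le n\le N.\tag{5.5}$$

Take $\delta$ from Lemma 5.2 and let $N$ be large. Put $M=\lfloor\frac12\log_2N\rfloor$ and
$$b_k=2^{-k},\qquad q_k=\frac{b_k}{\delta M},\qquad1\le k\le M.$$
Then $A=1/\delta$, $\sum q_k\le1$ and $\min b_k\ge N^{-1/2}$. Moreover,
$$u(y)\le\frac1{\delta M}\sum_k\min\{b_k,y^2/b_k\}\le\frac{4y}{\delta M}.$$

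There are at most $2\delta N$ indices $n\le\delta N$, and they contribute at most $\pi\delta A=\pi$ to $I_N(\delta)$. For the remaining indices we use (5.5) and the bound on $u$. Lemma 5.2 yields
$$6<I_N(\delta)\le\pi+\frac{16K}{\delta^4M^2N\varepsilon_N}.$$
Thus $\varepsilon_N\le8K/(\delta^4NM^2)$ for all large $N$. □

**Theorem 5.4.** *Let $\{w_k\}$ be positive and nonincreasing. Suppose that a stable scheme with prescribed coefficients satisfies (1.4), with $p=0$, for all rotations of the Euclidean plane about the origin, all initial points and all errors. Then (1.5) holds.*

*Proof.* We may use the same $K$ in (1.4) and in the definition of stability. Taking $x_0=1$ and no errors gives (5.2). Taking $x_0=0$ and a single error gives $h_{nm}\le Kw_{n-m}$.

Let $\delta$ be as in Lemma 5.2, and suppose that (1.5) fails. Put
$$q_k=\frac\delta{k(k+1)},\qquad b_k=\frac{Kw_k}{\delta^2},\qquad1\le k\le M,$$
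where $M$ is so large that $A\ge1/\delta$. Choose $N\ge N_0$ with $b_M\ge N^{-1/2}$.

Write $u=u_1+u_2$, where $u_1(y)$ collects the terms with $\delta b_k\le y$, that is, with $Kw_k\le\delta y$. If there are such terms and $j$ is their least index, then $u_1(y)\le\delta/j$ and $\nu_n(\delta y)\le j-1$. So in all cases $u_1(y)\nu_n(\delta y)\le\delta$. Distinguishing $u_2\ge u_1$ from $u_2<u_1$, we obtain
$$u(y)\min\{1,u(y)\nu_n(\delta y)\}\le2u_2(y)+2\delta u(y).$$
Furthermore,
$$\int_0^\infty\frac{u_2(y)}{y^2}dy=\sum_kq_k\int_0^{\delta b_k}\frac{dy}{y^2+b_k^2}\le\delta A.$$
Hence $I_N(\delta)\le(2+\pi)\delta A<6\delta A$, contradicting Lemma 5.2. □

For $Fx=x-x_0$ we have $\tau=1$ and $R=\|x_0-p\|$, and (1.6) is a Mann scheme. Statement (A) therefore follows from Theorems 3.1 and 5.3, and statement (B) from Theorems 3.3 and 5.4.

**Remark 5.5.** Theorem 5.3 uses one fixed mapping and one fixed error sequence. It therefore applies to every sequence with $x_n\in co\{x_0,z_0,\dots,z_{n-1}\}$, even if the coefficients are chosen adaptively with full knowledge of the data. Theorem 5.4 requires prescribed coefficients, but it already holds in the plane.

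Both theorems concern estimates at all the points where $T$ is evaluated. They do not restrict procedures that guarantee only a selected or separately computed output, such as restarted fixed-horizon methods. We do not determine the threshold in (A) when $X$ is restricted to Hilbert spaces.

## 6. An application to minimization in Hilbert spaces

Let $D$ be a nonempty closed convex subset of a real Hilbert space $X$, let $B\ne0$ be a bounded linear operator on $X$, and let $b\in X$. Put $g(x)=\frac12\|Bx-b\|^2$, and assume that the set $S$ of minimizers of $g$ over $D$ is nonempty. For $0<\gamma\le\|B\|^{-2}$, the mapping
$$Tx=\operatorname{proj}_D\big(x-\gamma B^*(Bx-b)\big)\tag{6.1}$$
is nonexpansive and $Fix(T)=S$.

Let $\theta:X\to\mathbb R$ be convex and differentiable, with $\theta'$ $r$-strongly monotone and $L$-Lipschitzian. We seek the minimizer $\tilde x$ of $\theta$ over $S$ when (6.1) can only be computed approximately.

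**Theorem 6.1.** *Let $F=(r/L^2)\theta'$, $\tau=1-\sqrt{1-r^2/L^2}$ and $c\ge96/\tau$. Let $\{x_n\}$ be generated by (1.6) and (3.1), with $T$ given by (6.1) and $\|e_n\|=O(1/(n\log^2n))$. Then $x_n\to\tilde x$ strongly, and the feasible points $Tx_n$ satisfy*
$$g(Tx_n)-\min_Dg=O(1/n).$$

*Proof.* Expanding the square shows that $I-F$ is $(1-\tau)$-Lipschitzian, so (1.1) holds. The solution of $VI^*(F,S)$ is $\tilde x$, and Theorem 3.5 gives $x_n\to\tilde x$. The projected-gradient inequality [1, Lemma 2.3] implies
$$g(Tx)-g(\tilde x)\le\gamma^{-1}\langle x-Tx,x-\tilde x\rangle,\qquad x\in X.$$
The rate now follows from Theorem 3.1. □
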